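\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}

\title{Online Participatory Funding Coordination:\\ Model, Rules and Tight Bounds for the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Participatory Funding Coordination}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study participatory funding coordination when agents arrive one at a time with their own money and funding decisions are final. The $m$ indivisible projects are known in advance, and the outcome must approximate the core, up to one project, after every arrival. For arbitrary costs, budgets and monotone submodular utilities, we give a polynomial-time randomized mechanism that charges agents only for projects they value. On every input fixed in advance, it achieves a factor of $O(\log\log m)$ with probability at least $1-1/m$, however many agents arrive. This order is optimal, even for unit costs and approval ballots drawn independently from a known distribution. For deterministic mechanisms, the optimal factor is $\Theta(\log m)$. More generally, we determine the optimal factor, up to a constant, for every number of agents, number of projects and error probability at most $1/2$. For approval-based cost utilities, we do the same for a stronger version of the core, where the answer also depends on the spread of the costs.
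\end{abstract}

\section{Introduction}

Consider a charity portal that lists wells, surgeries and scholarships, each with a funding target. Donors visit throughout the year, pledge some money, and say which projects they care about. The portal has no closing date at which to aggregate their wishes. It pays for projects as it goes, and it cannot recover the money once a well is dug.

Suppose that a few donors with a common interest arrive in the same week. If the portal waits, they can object that they would have done better on their own. If it serves them, their money is gone when a larger group, with a different common interest, has formed around them a month later. The same dilemma recurs at every time scale.

\citet{AG21} formalized the offline problem as \emph{Participatory Funding Coordination (PFC)} and named online versions as the direction for future work. Two of their axioms express what such a portal owes its donors. \emph{Implementability} says that a donor pays only for projects she approves. \emph{Core stability} says that no group could do better with its own money. We ask how well these can be maintained at all times.

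\paragraph{Contributions.}
We answer this question up to a constant factor. Suppose there are $m$ known projects and a sequence of $n$ agents that is fixed in advance but revealed online. We use the standard multiplicative approximation of the core up to one project, and require it to hold in all rounds simultaneously with probability $1-\delta\ge 1/2$. For monotone submodular utilities, the best achievable factor is
\[
\Theta\bigl(\log\min\{n,\ m,\ \log(m/\delta)\}\bigr).
\]
For large populations, this is $\Theta(\log m)$ for deterministic mechanisms and $\Theta(\log\log m)$ for mechanisms with error $1/m$. Thus no constant factor is possible, but randomization gives an exponential improvement.

Our mechanisms run in polynomial time, and they are feasible and implementable for every realization of their random choices. The lower bounds do not assume implementability. They hold for approval ballots with unit costs and budgets, where an exact core outcome exists offline. The $\Omega(\log\log m)$ bound holds even for independent draws from a known distribution, so in the worst case such knowledge improves the factor by at most a constant.

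For the cost utilities of \citet{AG21}, we also settle the stronger notion in which the one extra project must belong to the group's proposal. If costs differ by a factor of at most $\rho$, the optimal factor is $\Theta(\log\min\{n,m,\rho\log(m/\delta)\})$.

\section{Related Work}

PFC is a discrete counterpart of the donor coordination model of \citet{BBG22}. \citet{AGP22} study a variant with quasi-linear utilities. In these models all agents are present from the start.

The offline core has been studied mostly with equal budgets. It can be empty for cost utilities \citep{Mal23}. Relaxations with a multiplicative and an additive term go back to \citet{FMS18}. We use the two versions of \citet{MSWW22} and \citet{PPS21}. The former obtain a constant factor for submodular utilities, and the latter a logarithmic factor for additive utilities. Recently, \citet{BGP26} proved that the exact core is non-empty in approval-based committee elections, and \citet{Sko26} extended their method to the core up to one project for additive utilities. These results do not give a nested sequence of outcomes for a growing population, and our lower bounds show that no online rule can match them.

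Work on online proportionality has concentrated on a fixed electorate with arriving candidates \citep{DHLS22,PP25}. \citet{KSS25} allow the ballots to change, but they may also replace winners. The closest work to ours is that of \citet{BGH23}, where divisible public goods arrive and the agents and the budget are fixed. They obtain tight logarithmic bounds on proportional fairness, which implies an approximate core. In our setting the agents and the money arrive, and the projects are indivisible. We know of no earlier bounds for the core in this setting.

We build on several known ideas. Proposition~\ref{prop:cert} is the usual argument that relates Nash welfare to the core \citep{FMS18,PS20,MSWW22}. The two-part design of TOP-UP and its logarithmic charging follow the set-aside greedy algorithms of \citet{BGGJ22,BGH23}. Doubling probabilities, rounding with random thresholds, and halving adversaries are standard in online covering \citep{AAABN09,BN09}. The new ingredients are the notion of arrival load, a lottery that achieves polylogarithmic load within every agent's own budget, and the layered instances behind the lower bounds.

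\section{Online Participatory Funding Coordination}

An \emph{online PFC} setting has a set $C$ of $m\ge2$ projects with costs $w(c)>0$, known from the start, and agents $[n]=\{1,\dots,n\}$ with $n\ge2$. Agent $t$ arrives in round $t$ and reveals a budget $b_t>0$ and a utility function $u_t:2^C\to\mathbb{R}_{\ge0}$. We extend $w$ and $b$ additively to sets. We write $S+c$ and $S-c$ for adding and removing a project, and $u_i(c\mid S)=u_i(S+c)-u_i(S)$.

Utilities satisfy $u_i(\emptyset)=0$ and are \emph{monotone submodular}: $u_i(c\mid S)\ge u_i(c\mid S')\ge0$ whenever $S\subseteq S'$. Agent $i$ \emph{approves}, or \emph{supports}, the projects in $A_i=\{c:u_i(\{c\})>0\}$. The original PFC model is the case of \emph{cost utilities}, $u_i(S)=w(S\cap A_i)$.

In round $t$, an \emph{online mechanism} may fund further projects and charge their cost to agents in $[t]$. Neither action can be undone, and unspent money remains available. This gives funded sets $\emptyset=S_0\subseteq S_1\subseteq\cdots$. The \emph{outcome} of round $t$ consists of $S_t$ and the total charges $x_i$ so far. We always require $0\le x_i\le b_i$ and $\sum_{i\le t}x_i=w(S_t)$. A mechanism may be randomized, and the input is fixed before its random choices are made. Running time counts arithmetic operations and evaluations of utility functions. We write $\log$ for the binary logarithm.

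\begin{example}\label{ex:private}
Let $n$ be even. Each agent has budget $1$ and cost utilities. Agent $t$ approves a private project $c_t$ of cost $1$, and everyone approves $n/2$ common projects of cost $2$. Table~\ref{tab:ex} shows the case $n=4$.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}\hline
 & Budget & $c_1$ (1) & $c_2$ (1) & $c_3$ (1) & $c_4$ (1) & $d_1$ (2) & $d_2$ (2)\\\hline
Agent 1 & 1 & + & & & & + & +\\\hline
Agent 2 & 1 & & + & & & + & +\\\hline
Agent 3 & 1 & & & + & & + & +\\\hline
Agent 4 & 1 & & & & + & + & +\\\hline
\end{tabular}
\caption{An online PFC instance, with costs in parentheses and approvals marked +.}
\label{tab:ex}
\end{table}

\section{Axiom design}

Consider the outcome $(S,x)$ of round $t$. The first four axioms are due to \citet{AG21}. We use the last three of them only for cost utilities, where IMP implies MR.

\begin{itemize}
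\item \textbf{Implementability (IMP)}: the charges can be divided among the funded projects so that each project receives its cost from its supporters.
\item \textbf{Minimal Return (MR)}: $u_i(S)\ge x_i$ for all $i\le t$.
\item \textbf{Individual Rationality (IR)}: $u_i(S)\ge u_i(T)$ whenever $i\le t$ and $w(T)\le b_i$.
\item \textbf{Exhaustiveness (EXH)}: no unfunded project can be paid for with the unspent money of its supporters in $[t]$.
\end{itemize}

A \emph{proposal} is a pair of non-empty sets $N'\subseteq[t]$ and $T\subseteq C$ with $w(T)\le b(N')$. Throughout, $\alpha\ge1$.

\begin{itemize}
\item \textbf{$\alpha$-CORE} \citep{MSWW22}: for every proposal $(N',T)$, there are $i\in N'$ and $c\in C$ with $u_i(T)\le\alpha\,u_i(S+c)$.
\item \textbf{Strong $\alpha$-CORE} \citep{PPS21}: the same holds with $c\in T$.
\end{itemize}

An online mechanism satisfies an axiom \emph{with error $\delta$} if, on every input, the probability that the outcomes of all rounds satisfy it is at least $1-\delta$.

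\section{Axioms: Compatibility and Logical Relations}

\begin{remark}\label{rem:unit}
Strong $\alpha$-CORE implies $\alpha$-CORE. For unit costs and cost utilities, the two coincide. Indeed, if $(N',T)$ violates the strong axiom, then each $i\in N'$ approves some $c\in T\setminus S$, and this $c$ maximizes $u_i(S+c)$ over all of $C$.
\end{remark}

Offline, IMP, IR and EXH are compatible \citep{AG21}. Online, the axioms that force money to be spent at once rule out any good approximation of the core. A mechanism must therefore hold some money back.

\begin{proposition}\label{prop:eager}
In Example~\ref{ex:private}, suppose that all rounds satisfy IR, or that all rounds satisfy MR and EXH. Then the last outcome violates $\alpha$-CORE for every $\alpha<2m/9$.
\end{proposition}
\begin{proof}
We show by induction that $S_t=\{c_1,\dots,c_t\}$. In round $t$ only agent $t$ has money, so at most one project can be added, and it must be private. IR forces it to be $c_t$. EXH forces agent $t$ to pay for some project, and MR then forces it to be $c_t$. At the end, $u_i(S_n+c)\le3$ for all $i$ and $c$. Together the agents can afford all common projects, which give each of them utility $n=2m/3$.\qed
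\end{proof}

We next give a sufficient condition for the core. Agents who approve nothing can be ignored, and both core axioms are invariant under rescaling a utility function. For the rest of this section and in Section~\ref{sec:rules}, we therefore assume $\max_c u_i(\{c\})=1$. For a parameter $f\in[0,1]$, let
\[
\varphi_i(c,S)=\frac{u_i(c\mid S)}{f+u_i(S+c)},
\]
with $0/0=0$. This quantity lies in $[0,1]$ and is non-increasing in $S$.

\begin{proposition}\label{prop:cert}
Suppose that
\begin{equation}\label{eq:cert}
\sum_{i\le t}b_i\,\varphi_i(c,S)\le\beta\,w(c)\qquad\text{for all }c\in C.
\end{equation}
Then $S$ satisfies $(1+2\beta)$-CORE. If $f\le u_i(\{c\})$ for all $i$ and all $c\in A_i$, then $S$ satisfies strong $(1+2\beta)$-CORE.
\end{proposition}
\begin{proof}
For a proposal $(N',T)$, we have $\sum_{i\in N'}b_i\sum_{c\in T}\varphi_i(c,S)\le\beta w(T)\le\beta b(N')$. Hence some $i\in N'$ has $\sum_{c\in T}\varphi_i(c,S)\le\beta$. Let $v=\max_{c\in T}u_i(S+c)$. By submodularity,
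\[
u_i(T)\le u_i(S)+\sum_{c\in T}u_i(c\mid S)\le v+\beta(f+v).
\]
The first claim follows because $\max_{c\in C}u_i(S+c)\ge\max\{v,1\}$. Under the extra assumption, either $u_i(T)=0$ or $f\le v$, which gives the second claim.\qed
\end{proof}

\section{Online Aggregation Rules}\label{sec:rules}

For $\delta\in[0,1/2]$ and $\rho\ge1$, define
\[
K=\min\{n,m,\log(m/\delta)\},\qquad K_\rho=\min\{n,m,\rho\log(m/\delta)\},
\]
where $\log(m/0)=\infty$. Both numbers are at least $2$. The \emph{cost ratio} of a set of projects is its largest cost divided by its smallest. All constants in our asymptotic notation are absolute.

\begin{theorem}\label{thm:upper}
There are polynomial-time online mechanisms that always satisfy IMP and have the following guarantees with error $\delta$.
\begin{enumerate}
\item For monotone submodular utilities, $O(\log K)$-CORE.
\item For cost utilities and cost ratio at most $\rho$, strong $O(\log K_\rho)$-CORE.
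\end{enumerate}
For $\delta=0$ the mechanisms are deterministic. They need to know $n$ only when it attains the minimum defining $K$ or $K_\rho$.
\end{theorem}

The natural way to maintain \eqref{eq:cert} is to fund every project that violates it. An agent then pays a fixed share of her budget each time her utility doubles, and her utility can double about $\log m$ times. Our plan is to give agents so much utility on arrival that only $O(\log\log m)$ further doublings matter. To measure this, let
\[
\psi_i(c,S)=\frac{u_i(c\mid S)}{1+u_i(S)},
\]
which also lies in $[0,1]$ and is non-increasing in $S$. A run with funded sets $P_1\subseteq P_2\subseteq\cdots$ has \emph{arrival load} at most $D$ if
\[
\sum_{i\in[n]}b_i\,\psi_i(c,P_i)\le D\,w(c)\qquad\text{for all }c\in C.
\]
Here each agent is evaluated at the end of her own round.

\subsection{The rule TOP-UP}

TOP-UP turns arrival load $D$ into a factor of $O(\log D)$. It takes an online base rule that pays for each project with the money of its supporters, and parameters $\lambda\ge2$ and $f\in[0,1]$. Let $a_i=b_i/2$. The base rule is simulated on its own with budgets $a_i$, and produces sets $P_t$. The other half of each budget is the agent's \emph{reserve}. An agent who has arrived is \emph{active} if at least $a_i/\lambda$ of her reserve remains. With $S$ denoting the currently funded set, round $t$ proceeds as follows.
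\begin{enumerate}
\item Fund the projects in $P_t\setminus S$, using the payments of the base rule.
\item While some $c\notin S$ has $\sum_{i\text{ active}}a_i\varphi_i(c,S)\ge\lambda w(c)$, fund $c$ from the reserves of the active agents, in proportion to $a_i\varphi_i(c,S)$.
\end{enumerate}
A charge in step 2 is at most $(a_i/\lambda)\varphi_i(c,S)\le a_i/\lambda$, and it is zero if $c\notin A_i$. So TOP-UP is always feasible and satisfies IMP. Since $1-y\le-\ln y$ for $y>0$, the charge is also at most
\begin{equation}\label{eq:charge}
\frac{a_i}{\lambda}\,\ln\frac{f+u_i(S+c)}{f+u_i(S)}
\end{equation}
whenever $f+u_i(S)>0$.

\begin{proposition}\label{prop:topup}
Let $f>0$ and $\lambda\ge1+\ln(D/f)$. If the simulated run has arrival load at most $D$ with respect to the budgets $a_i$, then every $S_t$ satisfies \eqref{eq:cert} with $\beta=2(\lambda+1)$.
\end{proposition}
\begin{proof}
Fix $t$ and $c$. By the stopping condition, the active agents contribute at most $\lambda w(c)$ to $\sum_{i\le t}a_i\varphi_i(c,S_t)$. An inactive agent $i$ has paid more than $(a_i/\lambda)(\lambda-1)$ from her reserve. All these payments were made after $P_i$ was funded. Summing \eqref{eq:charge} therefore gives
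\[
f+u_i(S_t)\ge e^{\lambda-1}\bigl(f+u_i(P_i)\bigr)\ge D\bigl(1+u_i(P_i)\bigr).
\]
Also $u_i(c\mid S_t)\le u_i(c\mid P_i)$, so $\varphi_i(c,S_t)\le\psi_i(c,P_i)/D$. The inactive agents thus contribute at most $w(c)$ in total. The claim follows from $b_i=2a_i$.\qed
\end{proof}

For cost utilities, step 2 alone gives a bound that is independent of the costs. The proof is in the appendix.

\begin{proposition}\label{prop:cost}
Assume cost utilities. Run TOP-UP with the base rule that funds nothing, $f=0$, and $\lambda\ge3+\ln(2\min\{n,m\})$. Then every $S_t$ satisfies \eqref{eq:cert} with $\beta=4\lambda$.
\end{proposition}

\subsection{Two deterministic base rules}

\begin{itemize}
\item SPLIT: agent $i$ sets aside $b_i/m$ for each project she approves. A project is funded from this money as soon as the money covers its cost.
\item SOLO: agent $i$ starts with $G=\emptyset$ and repeatedly adds a project maximizing $u_i(c\mid G)/w(c)$. She stops when this maximum is zero or the selected project would make $w(G)$ exceed $b_i$. She pays for the projects of $G$ that are not yet funded.
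\end{itemize}

\begin{proposition}\label{prop:det}
SPLIT has arrival load at most $m$, and SOLO has arrival load at most $n$.
\end{proposition}
\begin{proof}
Under SPLIT, $\psi_i(c,P_i)>0$ implies $c\in A_i\setminus P_i$. The agents with this property have total budget less than $m\,w(c)$, and $\psi_i\le1$.

Under SOLO, $G\subseteq P_i$, so it suffices to show $b_i\psi_i(c,G)\le w(c)$. Let $\sigma$ be the maximum ratio when $i$ stops, and let $c^*$ be the selected project. The case $\sigma=0$ is trivial. Otherwise $w(G+c^*)>b_i$, and by submodularity every project of $G$ was added at ratio at least $\sigma$. Hence $\sigma b_i\le u_i(G+c^*)\le1+u_i(G)$. Combining this with $u_i(c\mid G)\le\sigma w(c)$ proves the claim.\qed
\end{proof}

\subsection{The rule DRAW}

Under DRAW, a project climbs through stages as it collects pledges, and its chance of being funded roughly doubles at each stage. An agent may pledge more than she has, because most pledges are never collected. A test applied to each batch of pledges protects her budget.

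Fix $\delta\in(0,1/2]$, and let $H=\lceil\log m\rceil+1\le m$ and $r=\lceil\log(4m/\delta)\rceil$. Let $p(0)=0$ and $p(s)=\min\{1,2^{s-H}\}$ for integers $s\ge1$. Then
\begin{equation}\label{eq:double}
p(H)=1,\qquad p(s+1)\le2p(s)+1/m\quad\text{for all }s\ge0.
\end{equation}
At the start, draw independent \emph{tickets} $\theta_{c,j}$ for $c\in C$ and $j\in[r]$, uniformly from $\{1/2^H,2/2^H,\dots,1\}$. For a vector $h=(h_c)_{c\in C}$ of non-negative integers, let
\[
R_j(h)=\{c:\theta_{c,j}\le p(h_c)\},\qquad Q(h)=\bigcup_{j\in[r]}R_j(h).
\]
We write $h+1$ for $h$ with every coordinate raised by one. We write $R(h)$ for a fresh random set that contains each $c$ independently with probability $p(h_c)$.

Each project has a \emph{stage} $h_c\in\{0,\dots,H\}$, initially $0$. A stage below $H$ is \emph{complete} when the pledges to $c$ during that stage total $2w(c)$. The whole budget of an arriving agent is processed in her round, in \emph{instalments} that are numbered $k=1,2,\dots$ over the entire run. Instalment $k$, with owner $i=i(k)$ and current stage vector $h^k$, is handled as follows.
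\begin{enumerate}
\item Set $g_{kc}=0$ if $c\notin A_i$ or $h^k_c=H$. Otherwise, average $\psi_i(c,R(h^k))$ over $\lceil2m^2\ln(8mk^2/\delta)\rceil$ fresh samples, add $1/(2m)$, and let $g_{kc}$ be the minimum of the result and $1$.
\item Pledge $\pi_{kc}=z_kg_{kc}/(10r)$ to each $c$. The size $z_k$ is the largest amount, at most the unprocessed budget of $i$, for which no stage is overfilled. This amount is now processed.
\item Declare the instalment \emph{backed} if $\sum_{c\in Q(h^k+1)}\pi_{kc}\le z_k$.
\item Consider each $c$ whose stage is now complete. If $c\in Q(h^k+1)$ is unfunded and backed instalments pledged at least $w(c)$ to it during this stage, fund $c$ from those pledges. In any case, raise $h_c$ by one.
\end{enumerate}
A pledge counts towards completing a stage even if it is not backed or the project is already funded. Consequently, \emph{the quantities $h^k$, $g_{kc}$ and $z_k$ do not depend on the tickets}.

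We use the following Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables and $\E X\le\mu$, then $\E e^X\le e^{(e-1)\mu}$, and so
\begin{equation}\label{eq:chernoff}
\Pr[X>y]\le e^{2\mu-y}.
\end{equation}

\begin{proposition}\label{prop:draw}
DRAW is always feasible and pays for each project with the money of its supporters. It runs in time polynomial in $n$, $m$ and $\log(1/\delta)$. With probability at least $1-\delta$, its arrival load is at most $40rH=O(\log^2(m/\delta))$.
\end{proposition}
\begin{proof}
Whether $c\in Q(h+1)$ depends only on $h_c$ and the tickets. Hence a pledge $\pi_{kc}$ can be collected only if instalment $k$ is backed and $c\in Q(h^k+1)$. The instalment is therefore charged at most $z_k$, and only for approved projects. Each instalment finishes a budget or completes a stage, so there are at most $n+mH$ of them. This proves the first two claims.

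\emph{The estimates.} By Hoeffding's inequality, an average in instalment $k$ deviates from its mean by more than $1/(2m)$ with probability at most $\delta/(4mk^2)$, conditional on the past. So with probability at least $1-\delta/2$,
\begin{equation}\label{eq:est}
\E\,\psi_{i(k)}(c,R(h^k))\le g_{kc}\le\E\,\psi_{i(k)}(c,R(h^k))+1/m\qquad\text{for all }k,c.
\end{equation}
This includes the cases in which step 1 sets $g_{kc}=0$, as the expectation is then zero. Fix samples for which \eqref{eq:est} holds. All instalments and pledges are now fixed, and only the tickets are random.

\emph{An instalment is almost always backed.} Fix $k$, and put $i=i(k)$ and $R=R(h^k)$. For $c\in R$ we have $1+u_i(R-c)\ge\max\{1,u_i(R)\}$. Submodularity gives $\sum_{c\in R}u_i(c\mid R-c)\le u_i(R)$. Together these imply $\sum_{c\in R}\psi_i(c,R-c)\le1$. As the event $c\in R$ is independent of $R-c$,
\[
\sum_c p(h^k_c)\,\E\,\psi_i(c,R)\le\sum_c p(h^k_c)\,\E\,\psi_i(c,R-c)=\E\sum_{c\in R}\psi_i(c,R-c)\le1.
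\]
By \eqref{eq:est}, \eqref{eq:double} and $\psi_i\le1$, it follows that
\[
\sum_c p(h^k_c+1)\,g_{kc}\le1+\sum_c\bigl(2p(h^k_c)+1/m\bigr)\E\,\psi_i(c,R)\le4.
\]
Thus $X=\sum_{j\in[r]}\sum_{c\in R_j(h^k+1)}g_{kc}$ is a sum of independent $[0,1]$-valued variables, one for each ticket, with mean at most $4r$. If the instalment is not backed, then $X>10r$. By \eqref{eq:chernoff}, this has probability at most $e^{-2r}\le4^{-r}$.

\emph{Every drawn project is funded.} In a completed stage of $c$, the expected total of the unbacked pledges is at most $2w(c)4^{-r}$. By Markov's inequality, it exceeds $w(c)$ with probability at most $2\cdot4^{-r}$. There are at most $mH\le m^2$ completed stages. So, except with probability $2m^24^{-r}\le\delta/4$, every completed stage has backed pledges of at least the project's cost. In that case each project is funded when it enters $Q(h)$. Since $Q(h)$ is initially empty, we obtain
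\begin{equation}\label{eq:contain}
P_{i(k)}\supseteq Q(h^k)\supseteq R_j(h^k)\qquad\text{for all }k,j.
\end{equation}
The union bound is over stages, so the number of agents plays no role.

\emph{The load.} Let $Z_{c,j}=\sum_k z_k\,\psi_{i(k)}(c,R_j(h^k))$. By \eqref{eq:est},
\[
\E Z_{c,j}\le\sum_k z_kg_{kc}=10r\sum_k\pi_{kc}\le20rH\,w(c).
\]
So $Z_{c,j}>40rHw(c)$ with probability at most $1/2$, independently for different $j$. Except with probability $m2^{-r}\le\delta/4$, every $c$ has an index $j$ with $Z_{c,j}\le40rHw(c)$. The instalments of agent $i$ sum to $b_i$, so \eqref{eq:contain} gives $\sum_i b_i\psi_i(c,P_i)\le Z_{c,j}$ for that index. The three failure probabilities sum to at most $\delta$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
For part 1, take SOLO, SPLIT or DRAW as the base rule, according to which term attains the minimum in $K$. Propositions~\ref{prop:det} and~\ref{prop:draw} bound its arrival load by some $D=O(K^2)$, with probability at least $1-\delta$. Run TOP-UP with $f=1$ and $\lambda=\lceil1+\ln D\rceil$, and apply Propositions~\ref{prop:topup} and~\ref{prop:cert}.

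For part 2, if $K_\rho=\min\{n,m\}$, apply Proposition~\ref{prop:cost} with $\lambda=\lceil3+\ln(2K_\rho)\rceil$, followed by Proposition~\ref{prop:cert}. Otherwise run TOP-UP on DRAW with $f=1/\rho$ and $\lambda=\lceil1+\ln(40rH\rho)\rceil$. After normalization every approved project has value at least $1/\rho$, so Propositions~\ref{prop:topup} and~\ref{prop:cert} give the strong axiom.

DRAW is used only when $\log(m/\delta)\le m$, so all running times are polynomial in $n$ and $m$.\qed
\end{proof}

\begin{remark}
One can run TOP-UP on SPLIT and TOP-UP on DRAW side by side, each with half of every budget, and fund the union. Since $\varphi_i$ is non-increasing, this at most doubles $\beta$ in \eqref{eq:cert}. The combined mechanism satisfies $O(\log m)$-CORE always and $O(\log\log m)$-CORE with error $1/m$.
\end{remark}

\section{Lower Bounds}

We now show that Theorem~\ref{thm:upper} is tight for all values of the parameters.

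\begin{theorem}\label{thm:lower}
Let $n,m\ge2$, $\delta\in[0,1/2]$ and $\rho\ge1$. Consider $n$ agents with unit budgets and cost utilities, and online mechanisms that need not satisfy IMP.
\begin{enumerate}
\item With $m$ unit-cost projects, $\alpha$-CORE with error $\delta$ requires $\alpha=\Omega(\log K)$.
\item There are $m$ projects with cost ratio at most $\rho$ for which strong $\alpha$-CORE with error $\delta$ requires $\alpha=\Omega(\log K_\rho)$.
\end{enumerate}
\end{theorem}

In our instances, each agent belongs to $L$ groups that form on different time scales. Larger groups are spread more thinly over time. A project of a small group then has too few supporters to help much on a long time scale. A project of a large group has too few recent supporters to help much on a short one. The mechanism must therefore pay separately for each scale.

Fix an integer $L\ge80$. There are $\nu=2^{3L}$ agents with unit budgets and (unnormalized) cost utilities. For $j\in[L]$, let $s_j=2^{L+j}$, and partition $[\nu]$ into consecutive \emph{$j$-windows} of length $2^js_j$. We regard a window both as a set of agents and as a set of rounds. An instance is \emph{layered} if it has the following properties.
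\begin{itemize}
\item[(L1)] Each project has a level $k\in[L]$ and at most $s_k$ supporters. For each $j<k$, at most $2^{j-k+1}s_j+2^L$ of them lie in any one $j$-window.
\item[(L2)] Each $j$-window can be partitioned into at most $2^j$ groups such that any $s_j/2$ members of a group all approve some set $T$ with $w(T)=s_j/2$, whose projects cost at most $s_j/(4L)$ each.
\end{itemize}
In a run of a mechanism, agent $i$ is \emph{anticipated} if $A_i\cap S_{i-1}\ne\emptyset$.

\begin{proposition}\label{prop:layer}
Suppose that a run on a layered instance anticipates at most $\nu/4$ agents and satisfies strong $\alpha$-CORE in every round. Then $\alpha\ge L/80$.
\end{proposition}
\begin{proof}
We may assume $\alpha\le L$. Call a pair $(i,j)\in[\nu]\times[L]$ \emph{served} if $u_i(S_\tau)\ge s_j/(4\alpha)$, where $\tau$ is the last round of the $j$-window containing $i$. Suppose a group in a $j$-window has $s_j/2$ members $i$ for which $(i,j)$ is not served. They can afford the set $T$ from (L2). For each of them and every $c\in T$,
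\[
u_i(S_\tau+c)<\frac{s_j}{4\alpha}+\frac{s_j}{4L}\le\frac{u_i(T)}{\alpha},
\]
a contradiction. Hence $(i,j)$ is served for at least half of the agents $i$ in each $j$-window. There are thus at least $\nu L/2$ served pairs, and in at least $\nu L/4$ of them the agent is not anticipated.

Let a project $c$ funded in round $t$ give a credit of $4\alpha w(c)/s_j$ to $(i,j)$, for each $j$ and each supporter $i$ in the $j$-window containing $t$. If $(i,j)$ is served and $i$ is not anticipated, then all projects in $A_i\cap S_\tau$ were funded in rounds $i,\dots,\tau$. Such a pair therefore receives a credit of at least $1$. By (L1), a project of level $k$ gives out at most
\[
4\alpha w(c)\Bigl(\sum_{j\ge k}2^{k-j}+\sum_{j<k}\bigl(2^{j-k+1}+2^{-j}\bigr)\Bigr)\le20\alpha w(c).
\]
As $w(S_\nu)\le\nu$, we conclude that $\nu L/4\le20\alpha\nu$.\qed
\end{proof}

It remains to prevent the mechanism from anticipating agents. We do so in three ways.

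\begin{proposition}\label{prop:iid}
There is a distribution over approval sets on at most $2^{\nu^2}$ unit-cost projects with the following property. If the $\nu$ agents are drawn independently from it and $\alpha<L/80$, then every online mechanism violates $\alpha$-CORE in some round with probability at least $3/4$.
\end{proposition}
\begin{proof}
Each agent draws a uniformly random \emph{type} from $[\nu^3]$. For every $k\in[L]$ and every set $V$ of $s_k/2$ types that are congruent modulo $2^k$, create $s_k/2$ projects of level $k$, approved by the agents whose type is in $V$. Since $s_k\le\nu$, there are at most $L\nu\cdot\nu^{3\nu}\le2^{\nu^2}$ projects.

The agents have distinct types except with probability $1/\nu$. In that case a project of level $k$ has at most $s_k$ supporters, and (L2) holds with groups given by the type modulo $2^j$. The number of agents in a given $j$-window whose type has a given residue modulo $2^k$ is binomial with mean $2^{j-k}s_j$. By \eqref{eq:chernoff}, it exceeds the bound in (L1) with probability at most $e^{-2^L}$. There are at most $\nu$ windows and $\nu$ residue classes in total, and $\nu^2e^{-2^L}\le1/\nu$. So the instance is layered except with probability $2/\nu$.

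The set $S_{i-1}$ is independent of the type of $i$. It has at most $\nu$ projects, each approved by at most $\nu$ types. So $i$ is anticipated with probability at most $1/\nu$. By Markov's inequality, more than $\nu/4$ agents are anticipated with probability at most $4/\nu$. As $6/\nu\le1/4$, the claim follows from Proposition~\ref{prop:layer} and Remark~\ref{rem:unit}.\qed
\end{proof}

The other two constructions use \emph{regular groups}. For each $k$, split each $k$-window by arrival time modulo $2^k$ into $2^k$ groups of level $k$, each of size $s_k$. There are $\sum_k\nu/s_k\le\nu/2$ groups in all. For $j<k$, a group of level $k$ has at most $2^{j-k}s_j$ members in any $j$-window. Each group will own a separate pool of projects that only its members may approve, so (L1) holds automatically.

\begin{proposition}\label{prop:adaptive}
With $\nu^2$ unit-cost projects, $\alpha$-CORE with error $\delta<2^{-\nu^3}$ requires $\alpha\ge L/80$.
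\end{proposition}
\begin{proof}
There are $2^{\nu^3}$ approval profiles. By a union bound, some realization of the random choices satisfies $\alpha$-CORE in all rounds of all of them. So we may assume that the mechanism is deterministic. Give each regular group a pool of $2\nu$ projects. Let agent $i$ approve all projects in the pools of her groups that are not in $S_{i-1}$. Nobody is anticipated. At most $\nu$ projects are ever funded, so each group unanimously approves at least $\nu$ projects, which gives (L2). Now apply Proposition~\ref{prop:layer} and Remark~\ref{rem:unit}.\qed
\end{proof}

The same construction defeats any randomized mechanism if approvals may depend on its earlier decisions. The improvement from randomization therefore needs the input to be fixed in advance.

The third construction uses expensive projects for large groups. It is given in the appendix.

\begin{proposition}\label{prop:spread}
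There are at most $2^{260L}$ projects, with cost ratio at most $2^L$, for which strong $\alpha$-CORE with error $1/2$ on $\nu$ agents requires $\alpha\ge L/80$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:lower}]
The constructions are unaffected by adding projects that nobody approves, or agents who arrive after round $\nu$. Since $\alpha\ge1$, we may assume that $K$ in part 1 and $K_\rho$ in part 2 exceed any given constant. In particular, the choices below satisfy $L\ge80$.

For part 1, take the largest $L$ with $\nu^3=2^{9L}\le K/2$. Then $L=\Omega(\log K)$, $\nu\le n$ and $\nu^2\le m$. As $\log m+\log(1/\delta)\ge2\nu^3$, either $m\ge2^{\nu^3}$ or $\delta<2^{-\nu^3}$. In the first case, Proposition~\ref{prop:iid} and averaging give, for $\alpha<L/80$, a fixed input on which the error is at least $3/4$. In the second case, Proposition~\ref{prop:adaptive} applies.

For part 2, if $\log(m/\delta)\ge\sqrt{K_\rho}$, then $K\ge\sqrt{K_\rho}$ and part 1 suffices. Otherwise $\rho\ge\sqrt{K_\rho}$. Take the largest $L$ with $2^{260L}\le K_\rho$. Then $\nu\le n$, $2^{260L}\le m$ and $2^L\le\rho$, so Proposition~\ref{prop:spread} applies.\qed
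\end{proof}

Table~\ref{tab:summary} collects the bounds when the number of agents is unrestricted.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Deterministic & Error $1/m$\\\midrule
CORE, submodular or cost utilities & $\Theta(\log m)$ & $\Theta(\log\log m)$\\
Strong CORE, cost utilities, bounded cost ratio & $\Theta(\log m)$ & $\Theta(\log\log m)$\\
Strong CORE, cost utilities, arbitrary costs & $\Theta(\log m)$ & $\Theta(\log m)$\\
CORE with IR, or with MR and EXH & $\Omega(m)$ & $\Omega(m)$\\
\bottomrule
\end{tabular}
\caption{Optimal online factors. The first three rows hold with or without IMP.}
\label{tab:summary}
\end{table}

\section{Conclusions}

We determined, up to a constant, how much core stability is lost when a fixed list of projects must be funded while the donors are still arriving. The loss is unbounded, but a randomized portal can keep it doubly logarithmic in the number of projects. Spending each donor's money only on projects she approves costs no more than a constant factor.

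We did not optimize the constants, and we assumed that agents report truthfully. It remains open which factors strategyproof online mechanisms can achieve, and what happens when new projects arrive along with the donors.

\appendix
\section{Remaining Proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:cost}}

\begin{proof}
For $f=0$, rescaling $u_i$ does not change $\varphi_i$, so we may use $u_i(S)=w(S\cap A_i)$. Then $\varphi_i(c,S)=w(c)/u_i(S+c)$ for $c\in A_i\setminus S$, and $\varphi_i(c,S)=0$ otherwise. Let $\kappa=\min\{n,m\}$.

Call a positive charge to $i$ for adding $c$ to $S$ \emph{small} if $u_i(S+c)\le a_i/\lambda$, and \emph{large} otherwise. Her small charges total at most $a_i/\lambda$, because they pay for approved projects whose total cost is at most that amount. If $i$ has a large charge, let $\ell_i$ be the value of $u_i(S+c)$ at the first one. We claim that, summing over these agents,
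\begin{equation}\label{eq:first}
\sum_i a_i/\ell_i\le2\lambda\kappa.
\end{equation}
Each term is less than $\lambda$, so the sum is at most $\lambda n$. Now suppose that $c$ is added to $S$ in round $\tau$, and let $I$ be the set of agents $i<\tau$ whose first large charge is for $c$. These agents were active at the end of round $\tau-1$, when $c$ was left unfunded. Hence
\[
w(c)\sum_{i\in I}a_i/\ell_i=\sum_{i\in I}a_i\varphi_i(c,S)\le\sum_{i\in I}a_i\varphi_i(c,S_{\tau-1})<\lambda w(c).
\]
Agent $\tau$ adds less than $\lambda$ to the sum in \eqref{eq:first}. So each project accounts for at most $2\lambda$, and the sum is at most $2\lambda m$. This proves \eqref{eq:first}.

An agent who is inactive after round $t$ has paid more than $(a_i/\lambda)(\lambda-1)$. So she has had a large charge, and the charges after her first large one total more than $(a_i/\lambda)(\lambda-3)$. By \eqref{eq:charge}, $u_i(S_t)\ge e^{\lambda-3}\ell_i\ge2\kappa\ell_i$. Hence $\varphi_i(c,S_t)\le w(c)/(2\kappa\ell_i)$ for every $c$. By \eqref{eq:first}, the inactive agents contribute at most $\lambda w(c)$ to $\sum_{i\le t}a_i\varphi_i(c,S_t)$. The active agents contribute at most $\lambda w(c)$ by the stopping condition. As $b_i=2a_i$, we obtain $\beta=4\lambda$.\qed
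\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:spread}}

\begin{proof}
Let $q$ be the power of two in $[128L,256L)$. Since $L\ge80$, it divides every $s_k$. Give each regular group of level $k$ a pool of $2L\cdot2^{q-1}$ projects, each of cost $s_k/(4L)$. There are at most $\nu L2^q\le2^{260L}$ projects, and the cost ratio is $2^{L-1}$.

Split each group, in order of arrival, into $q$ blocks of $s_k/q$ agents. The first block approves the whole pool. Each later block approves a uniformly random half of the pool's projects approved by the preceding block, with independent randomness for each halving. The $2L$ projects approved by the last block are approved by the whole group and cost $s_k/2$ in total. So the instance is always layered.

Suppose a project $c$ of level $k$ is funded in round $t$, and condition on the run up to that round. Consider the latest block of its group that has begun to arrive, or the first block if none has. The later halvings are independent of the run so far, so the block $d$ places further on approves $c$ with probability at most $2^{-d}$. The expected number of supporters of $c$ who arrive after round $t$ is therefore at most
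\[
\frac{s_k}{q}\sum_{d\ge0}2^{-d}=\frac{8L\,w(c)}{q}\le\frac{w(c)}{16}.
\]
Summing over projects and funding rounds, the expected number of anticipated agents is at most $\E\,w(S_\nu)/16\le\nu/16$. By Markov's inequality, at most $\nu/4$ agents are anticipated with probability at least $3/4$. If $\alpha<L/80$, Proposition~\ref{prop:layer} shows that strong $\alpha$-CORE is violated with at least that probability. By averaging, the same holds for some fixed input.\qed
\end{proof}

\end{document}
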